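# The Adaptive Generalized Fused-Lasso: A Short Proof of the Oracle Properties in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viallon, Lambert-Lacroix, Höfling and Picard proved that the Adaptive Generalized Fused-Lasso asymptotically finds the zero coefficients and the equalities carried by its graph, and has the limit law of an estimator that knows them. Their theorem concerns linear and logistic regression with a fixed number of covariates and a regular fixed design. It uses maximum likelihood weights with exponent $\gamma>0$ and tuning parameters satisfying $n^{(1-\gamma)/2}\ll\lambda_n\ll\sqrt n$. We give an elementary proof of the whole theorem under the same assumptions. One inequality, evaluated at three points of the true model, yields in turn root-$n$ consistency, exact selection and fusion, and asymptotic normality. The proof uses no epi-convergence, no subgradient equations and no case analysis on the graph.

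## 1 Introduction

In regression, one often expects that some covariates have no effect on the response and that others have the same effect. The Lasso (Tibshirani, 1996) exploits the first kind of structure by penalizing the absolute values of the coefficients. The Fused-Lasso (Tibshirani et al., 2005) exploits the second by also penalizing successive differences, and its generalized version takes differences along the edges of any given graph (Höfling et al., 2010). Such a method has the *oracle properties* (Fan and Li, 2001) if it finds the true structure with probability tending to one and has the same limit law as the unpenalized fit of the true model.

Zou (2006) obtained these properties for the Lasso in fixed dimension by using weights computed from a preliminary estimate. His proof has two parts: epi-convergence of the rescaled criterion (Geyer, 1994; Knight and Fu, 2000) gives the limit law, and the optimality equations give selection. Related results for penalties on differences are due to Bondell and Reich (2009), Gertheiss and Tutz (2010), Oelker et al. (2014) and Chiquet et al. (2014). For general penalties without adaptive weights, Lee et al. (2015) and Hejný et al. (2024) relate recovery of the structure to irrepresentability conditions.

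The result considered here is Theorem 3 of Viallon et al. (2013), which allows an arbitrary graph and needs no irrepresentability condition; see also Viallon et al. (2016). Its proof follows Zou's plan, but the second part becomes delicate. The optimality equation at a vertex contains several diverging weights with unknown signs, and these may cancel. Viallon et al. therefore sum the equations over connected sets of vertices on which the estimate is extremal. They do so once for the zero coefficients and again for the fused ones.

In this paper both parts are replaced by a single inequality, obtained by moving the estimate along a segment towards a point of the true model. Along such a segment, all the penalty terms that ought to vanish shrink by the same factor, so no cancellation can occur. The remaining terms have negligible slope. Three choices of the endpoint then prove the theorem.

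The ingredients are classical. We start from the variational inequality of convex optimization (Ekeland and Temam, 1976, Chapter II), which is also a usual route to oracle inequalities (see Bellec et al., 2017). Splitting a penalty along a model subspace is familiar from Negahban et al. (2012) and Lee et al. (2015). Our second choice of endpoint is a form of exact penalization (Clarke, 1983, Proposition 2.4.3), and its closest statistical precedent known to us is the coordinatewise argument in Lemma 1 of Fan and Li (2001). The treatment of the unpenalized likelihood follows ideas of Fahrmeir and Kaufmann (1985). Our contribution is the reduction of the whole theorem to one inequality. No result of these works is assumed.

Section 2 defines the estimator and Section 3 states the results. Section 4 compares the argument with other approaches. All proofs are in the Appendix.

## 2 The Adaptive Generalized Fused-Lasso in linear and logistic models

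### 2.1 Models and loss functions

Let $x_1,x_2,\dots\in\mathbb R^p$ be non-random, with $p$ fixed. Put $z_i=(1,x_i^T)^T$ and let $Z$ be the matrix with rows $z_1^T,\dots,z_n^T$. The covariates may also be centered anew for each $n$ (see the end of Section 5.1). The responses $Y_i$ are independent, and the true parameter is $\beta^*=(\beta_0^*,\dots,\beta_p^*)^T$.

In the linear model, $Y_i=z_i^T\beta^*+\sigma\epsilon_i$ with $\sigma>0$, and the loss is
$$J(\beta)=\frac1{2\sigma^2}\sum_{i=1}^n(Y_i-z_i^T\beta)^2 .$$
Viallon et al. omit the factor $\sigma^{-2}$. Including it amounts to multiplying the tuning parameters by a constant, which does not affect the conditions imposed on them below.

In the logistic model, $Y_i$ is Bernoulli with mean $\pi_i=\psi'(z_i^T\beta^*)$, where $\psi(t)=\log(1+e^t)$, and
$$J(\beta)=\sum_{i=1}^n\{\psi(z_i^T\beta)-Y_iz_i^T\beta\}.$$

In both models $J$ is smooth and convex, and its Hessian $\mathcal I(\beta)$ is non-random. It equals $Z^TZ/\sigma^2$ in the first model and $\sum_i\psi''(z_i^T\beta)z_iz_i^T$ in the second.

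### 2.2 The penalty

Fix a graph $G=(V,E)$ on $V=\{1,\dots,p\}$ and a number $\gamma>0$. Let $\tilde\beta$ be the minimizer of $J$. The Adaptive Generalized Fused-Lasso estimator $\hat\beta$ minimizes $Q=J+\mathrm{pen}$, where
$$\mathrm{pen}(\beta)=\lambda_n^{(1)}\sum_{j\in V}\frac{|\beta_j|}{|\tilde\beta_j|^\gamma}+\lambda_n^{(2)}\sum_{(j,\ell)\in E}\frac{|\beta_j-\beta_\ell|}{|\tilde\beta_j-\tilde\beta_\ell|^\gamma}$$
and $\lambda_n^{(1)},\lambda_n^{(2)}>0$. A zero denominator acts as a constraint: we set $0/0=0$ and $t/0=\infty$ for $t>0$.

Under the assumptions below, $Z$ has full column rank for large $n$, so $J$ is strictly convex. If $\tilde\beta$ exists, the sublevel sets of $J$ are then compact. The penalty is nonnegative, convex, lower semicontinuous and zero at the origin, so $\hat\beta$ exists and is unique. If $\tilde\beta$ does not exist, both estimators may be defined arbitrarily.

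## 3 Theoretical results

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $e_0,\dots,e_p$ for the standard basis of $\mathbb R^{p+1}$. The assumptions are those of Viallon et al. (2013). For the linear model they are:

- **A1** The $\epsilon_i$ are i.i.d., with mean $0$ and variance $1$.
- **A2** $Z^TZ/(n\sigma^2)\to C$, a positive definite matrix.

For the logistic model they are:

- **AL1** $\mathcal I(\beta^*)/n\to C$, a positive definite matrix.
- **AL2** For every $\delta>0$, $\sup_{\beta\in N_n(\delta)}\Delta_n(\beta)\to0$, where
$$\Delta_n(\beta)=\big\|\mathcal I(\beta)^{-1/2}\,\mathcal I(\beta^*)\,\mathcal I(\beta)^{-1/2}-I_{p+1}\big\|.$$

Viallon et al. define $N_n(\delta)$ by $\|\mathcal I(\beta)^{-1/2}(\beta-\beta^*)\|\le\delta$, while the customary definition is $\|\mathcal I(\beta^*)^{1/2}(\beta-\beta^*)\|\le\delta$ (Fahrmeir and Kaufmann, 1985). Our proof is valid for either.

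We first record two standard facts about the unpenalized loss, proved in Sections 5.1 and 5.2 for completeness. They concern the rescaled gradient
$$g_n(u)=n^{-1/2}\,\nabla J(\beta^*+u/\sqrt n),\qquad W_n=-g_n(0).$$

**Lemma 1.** *Assume A1–2 in the linear model, or AL1–2 in the logistic model. Then $W_n\to_d\mathcal N(0,C)$ and*
$$g_n(u)=Cu-W_n+r_n(u),$$
*where $r_n$ is non-random and tends to zero uniformly on bounded sets.*

**Lemma 2.** *Under the same assumptions, any random vectors $u_n$ that satisfy $g_n(u_n)^Tu_n\le\|u_n\|$ with probability tending to one are $O_P(1)$. Moreover, $\tilde\beta$ exists with probability tending to one, and $\sqrt n(\tilde\beta-\beta^*)=O_P(1)$.*

The structure to be recovered is described by
$$\mathcal A=\{j\in V:\beta_j^*\ne0\},\qquad \mathcal B=\{(j,\ell)\in E:\beta_j^*=\beta_\ell^*\ne0\}.$$
Define $\mathcal A_n$ and $\mathcal B_n$ in the same way from $\hat\beta$. Let $\mathcal A_1,\dots,\mathcal A_{s_0}$ be the connected components of the graph $(\mathcal A,\mathcal B)$, and put $j_s=\min\mathcal A_s$. For any $\beta$, write $\beta_{\mathcal B}=(\beta_0,\beta_{j_1},\dots,\beta_{j_{s_0}})^T$.

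Let $U$ be the matrix whose columns are $e_0$ and the vectors $\sum_{j\in\mathcal A_s}e_j$ for $1\le s\le s_0$. The true model has design matrix $ZU$, so its limiting information matrix is the positive definite matrix
$$C_{\mathcal B}=\lim_n U^T\mathcal I(\beta^*)U/n=U^TCU .$$

**Theorem 3** (Viallon et al., 2013). *Assume A1–2 in the linear model, or AL1–2 in the logistic model. Suppose that $\lambda_n^{(m)}/\sqrt n\to0$ and $\lambda_n^{(m)}n^{(\gamma-1)/2}\to\infty$ for $m=1,2$. Then:*

1. *$\mathbb P(\mathcal A_n=\mathcal A)\to1$ and $\mathbb P(\mathcal B_n=\mathcal B)\to1$;*
2. *$\sqrt n(\hat\beta_{\mathcal B}-\beta^*_{\mathcal B})\to_d\mathcal N(0,C_{\mathcal B}^{-1})$.*

Section 5.3 proves the theorem for both models at once.

## 4 Discussion

Compared with the proof of Viallon et al. (2013), two components have been removed. The first is the convergence of random criteria to a limit taking the value $+\infty$, together with the theorem that transfers it to their minimizers. The second is the analysis of the subgradient equations on extremal connected sets. In their place are three substitutions in inequality (3) below. Zeros and fusions are obtained in the same step, and signs are never examined. Beyond elementary rules for convergence in distribution, the only outside results used are Lindeberg's theorem and the continuity theorem for moment generating functions. Both serve only to prove Lemma 1.

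The argument also avoids the extra work of two other standard approaches. A primal-dual witness proof, as in Lee et al. (2015), analyzes an auxiliary restricted estimator and then constructs a dual certificate; neither object is needed here. The argument of Fan and Li (2001) varies one penalized quantity at a time. This is not possible for fused penalties, since $\beta_j$, $\beta_\ell$ and $\beta_j-\beta_\ell$ are linearly dependent. Inequality (3) is unaffected by such dependence.

The graph is used only at the end of the proof, to express the conclusions in terms of $\mathcal A$ and $\mathcal B$. The earlier steps apply unchanged to an adaptive $\ell_1$ penalty on any fixed finite family of nonzero linear forms. The dimension must remain fixed, however, and we make no claim for growing $p$.

## 5 Appendix

### 5.1 Proof of Lemma 1

We have $g_n(u)+W_n=\int_0^1n^{-1}\mathcal I(\beta^*+tu/\sqrt n)\,u\,dt$, which is non-random. The expansion therefore follows if, for each $R>0$,
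$$\mathcal I(\beta)/n\to C\quad\text{uniformly on the ball }\|\beta-\beta^*\|\le R/\sqrt n. \tag{1}$$

*Linear model.* Here (1) is A2. Since $n^{-1}\sum_{i\le n}\|z_i\|^2$ converges, $\|z_n\|^2=o(n)$, and hence $\max_{i\le n}\|z_i\|=o(\sqrt n)$. For $u\neq0$, write $u^TW_n=\sum_ic_{ni}\epsilon_i$ with $c_{ni}=u^Tz_i/(\sigma\sqrt n)$. Then $\sum_ic_{ni}^2\to u^TCu$ and $m_n=\max_i|c_{ni}|\to0$. The Lindeberg sum at level $\tau>0$ is at most
$$\Big(\sum_ic_{ni}^2\Big)\,\mathbb E\big[\epsilon_1^2\,\mathbf 1\{m_n|\epsilon_1|>\tau\}\big]\to0 .$$
Thus $u^TW_n\to_d\mathcal N(0,u^TCu)$ for all $u$, that is, $W_n\to_d\mathcal N(0,C)$.

*Logistic model.* At points of the ball where $\Delta_n\le1/2$, we have $\frac23\mathcal I(\beta^*)\preceq\mathcal I(\beta)\preceq2\mathcal I(\beta^*)$. By AL1, for large $n$ these points lie in $N_n(\delta)$ for some fixed $\delta$, under either definition. By AL2, $\Delta_n\to0$ uniformly on them. So for large $n$ the continuous function $\Delta_n$, which vanishes at $\beta^*$, never equals $1/2$ on the ball. It therefore stays below $1/2$, and tends to zero uniformly on the whole ball. With AL1 this gives (1).

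Next, $W_n=n^{-1/2}\sum_i(Y_i-\pi_i)z_i$. By independence, for every $u$,
$$\begin{aligned}\log\mathbb E\,e^{u^TW_n}&=\sum_i\Big\{\psi\Big(z_i^T\beta^*+\frac{z_i^Tu}{\sqrt n}\Big)-\psi(z_i^T\beta^*)-\pi_i\frac{z_i^Tu}{\sqrt n}\Big\}\\&=\int_0^1\{g_n(tu)+W_n\}^Tu\,dt\ \longrightarrow\ \tfrac12u^TCu .\end{aligned}$$
Convergence of moment generating functions at every point to that of $\mathcal N(0,C)$ implies $W_n\to_d\mathcal N(0,C)$. ∎

*Centered covariates.* We used that the $x_i$ do not depend on $n$ only to obtain $\max_i\|z_i\|=o(\sqrt n)$ in the linear model. This bound also holds when $x_i=\xi_i-\bar\xi_n$ for a fixed sequence $(\xi_i)$ with running means $\bar\xi_n$. Indeed, put $S_n=\sum_{i\le n}\|\xi_i-\bar\xi_n\|^2$. By A2,
$$\tfrac{n-1}{n}\|\xi_n-\bar\xi_{n-1}\|^2=S_n-S_{n-1}=o(n).$$
Hence $\bar\xi_n-\bar\xi_{n-1}=o(n^{-1/2})$, so $\bar\xi_n$ and then $\xi_n$ are $o(\sqrt n)$, which gives the bound.

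### 5.2 Proof of Lemma 2

Let $2\kappa>0$ be the smallest eigenvalue of $C$, and fix $R>0$. For a unit vector $\theta$, the function $t\mapsto g_n(t\theta)^T\theta$ is nondecreasing, because $J$ is convex. By Lemma 1, for large $n$ its value at $t=R$ is at least $\kappa R-\|W_n\|$, for all $\theta$ simultaneously. Hence
$$g_n(u)^Tu\ge(\kappa R-\|W_n\|)\,\|u\|\qquad\text{whenever }\|u\|\ge R. \tag{2}$$
It follows that $\mathbb P(\|u_n\|\ge R)\le\mathbb P(\|W_n\|\ge\kappa R-1)+o(1)$. Since $W_n=O_P(1)$ and $R$ is arbitrary, $u_n=O_P(1)$.

If $\|W_n\|<\kappa R$, then (2) shows that the minimum of $J(\beta^*+u/\sqrt n)$ over $\|u\|\le R$ is attained in the interior, so it is a global minimum. Thus $\tilde\beta$ exists with probability tending to one. The first assertion applies to $\sqrt n(\tilde\beta-\beta^*)$, at which $g_n$ vanishes. ∎

### 5.3 Proof of Theorem 3

Let $\mathcal D$ consist of the vectors $e_j$, $j\in V$, and $e_j-e_\ell$, $(j,\ell)\in E$. Then
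$$\mathrm{pen}(\beta)=\sqrt n\sum_{d\in\mathcal D}a_d\,|d^T\beta|,\qquad a_d=\frac{\lambda_n^{(m)}/\sqrt n}{|d^T\tilde\beta|^\gamma}=\frac{\lambda_n^{(m)}n^{(\gamma-1)/2}}{|\sqrt n\,d^T\tilde\beta|^\gamma},$$
with $m=1$ for vertices and $m=2$ for edges. Put $\mathcal D_0=\{d\in\mathcal D:d^T\beta^*=0\}$ and $\mathcal D_1=\mathcal D\setminus\mathcal D_0$. By Lemma 2, the first expression for $a_d$ shows that $a_d\to_P0$ on $\mathcal D_1$, and the second shows that $a_d\to_P\infty$ on $\mathcal D_0$. We work on the event, of probability tending to one, that $\tilde\beta$ exists and $a_d<\infty$ for all $d\in\mathcal D_1$.

The true model is the subspace $M=\mathcal D_0^\perp$, which contains $\beta^*$. Let $\Pi$ be the orthogonal projection onto $M$. Since $u\mapsto\sum_{d\in\mathcal D_0}|d^Tu|$ is a norm on $M^\perp$, there is a constant $c>0$ such that $\sum_{d\in\mathcal D_0}|d^Tu|\ge c\,\|u-\Pi u\|$ for all $u$. Set
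$$\rho_n=c\min\Big(n,\min_{d\in\mathcal D_0}a_d\Big)\to_P\infty,\qquad \eta_n=\sum_{d\in\mathcal D_1}a_d\|d\|\to_P0 .$$
The truncation at $n$ serves only to keep $\rho_n$ finite.

**The inequality.** Write $\hat u=\sqrt n(\hat\beta-\beta^*)$ and $\hat g=g_n(\hat u)$. We claim that
$$\hat g^T(\hat u-v)+\rho_n\|\hat u-\Pi\hat u\|\ \le\ \eta_n\|\hat u-v\|\qquad\text{for all }v\in M. \tag{3}$$

Let $\beta=\beta^*+v/\sqrt n\in M$. The penalty is finite at $\beta$ and at $\hat\beta$. For $0<t\le1$, the minimality of $\hat\beta$ and the convexity of the penalty give
$$0\le J\big(\hat\beta+t(\beta-\hat\beta)\big)-J(\hat\beta)+t\,\{\mathrm{pen}(\beta)-\mathrm{pen}(\hat\beta)\}.$$
Dividing by $t$ and letting $t\downarrow0$, we obtain
$$\hat g^T(\hat u-v)\le\mathrm{pen}(\beta)-\mathrm{pen}(\hat\beta)\le-\sum_{d\in\mathcal D_0}a_d|d^T\hat u|+\sum_{d\in\mathcal D_1}a_d|d^T(\hat u-v)| .$$
The second step uses $d^T\beta=d^T\beta^*=0$ on $\mathcal D_0$ and the triangle inequality on $\mathcal D_1$. The definitions of $\rho_n$ and $\eta_n$ now give (3). It holds for all $v\in M$ simultaneously, so $v$ may depend on the data.

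**First choice: $v=0$.** Inequality (3) gives $\hat g^T\hat u\le\eta_n\|\hat u\|$, so $\hat u=O_P(1)$ by Lemma 2. Lemma 1 then yields
$$\hat g=C\hat u-W_n+o_P(1)=O_P(1). \tag{4}$$

**Second choice: $v=\Pi\hat u$.** By (3) and the Cauchy–Schwarz inequality,
$$(\rho_n-\|\hat g\|-\eta_n)\,\|\hat u-\Pi\hat u\|\le0 .$$
The first factor tends to $+\infty$ in probability. Hence $\mathbb P(\hat u\in M)\to1$.

**Third choice: $v=\hat u-\Pi\hat g$.** This is admissible when $\hat u\in M$, and (3) then reads $\|\Pi\hat g\|^2\le\eta_n\|\Pi\hat g\|$. Hence $\Pi\hat g=o_P(1)$.

**Conclusion.** By the second choice, $d^T\hat\beta=0$ for all $d\in\mathcal D_0$ with probability tending to one. By the first, $d^T\hat\beta\to_Pd^T\beta^*\ne0$ for $d\in\mathcal D_1$. So with probability tending to one, exactly the same penalized coefficients and edge differences vanish at $\hat\beta$ as at $\beta^*$. This proves part 1.

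A vector lies in $M$ if and only if it vanishes on $V\setminus\mathcal A$ and is constant on each $\mathcal A_s$. Thus $M$ is the range of $U$, and $u=Uu_{\mathcal B}$ for $u\in M$. By the third choice, $U^T\hat g=U^T\Pi\hat g=o_P(1)$. Multiplying (4) by $U^T$ therefore gives
$$C_{\mathcal B}\,\sqrt n(\hat\beta_{\mathcal B}-\beta_{\mathcal B}^*)=U^TW_n+o_P(1)\ \to_d\ \mathcal N(0,C_{\mathcal B}).$$
Part 2 follows on multiplying by $C_{\mathcal B}^{-1}$. ∎
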